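# Non-Submodularity without Guessing: A Short Proof of the Greedy Bound for Influence Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng, Wang, and Wu study the Social Influence Maximization Problem (SIMP) in hypergraphs, where the influence spread is monotone but need not be submodular. Their main approximation theorem gives the ratio $1-e^{-1/(\Delta+1)}$, where $\Delta$ is the supermodular degree, assuming that the spread can be evaluated and the modularity sets are known. Its proof relies on guessing part of an optimal solution. We give a short proof under the same assumptions, valid for every budget, that needs no such guess. It shows that their simpler algorithm, for which they prove the ratio $1/(\Delta+2)$, already attains $1-e^{-1/(\Delta+1)}$. One argument thus yields both of their approximation theorems. We also show that their separate claim that $\Delta\in o(|V|)$ does not follow from a power-law degree distribution and small weights.**

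***Index Terms*—Influence maximization; hypergraphs; supermodular degree; greedy algorithms.**

## I. Introduction

In an Online Social Network (OSN), a group of friends may persuade a user whom none of them could persuade alone. Zheng, Wang, and Wu [1] model this effect with directed hyperedges and ask for $k$ seed users of maximum expected influence. Seeds can now reinforce one another, so the classical analysis of greedy selection no longer applies. The reinforcement is measured by $\Delta$, the largest number of users who can raise the marginal gain of any one user.

Two algorithms are analyzed in [1]. Improved Greedy (IG) repeatedly adds a *bundle*, which is a node together with some of the nodes that reinforce it. A hybrid argument gives it the ratio $1/(\Delta+2)$ [1, Theorem 6]. Capped Greedy (CG) repeats this procedure from many starting sets and with many limits on the bundle size. It has the ratio $1-e^{-1/(\Delta+1)}$ [1, Theorem 7]. This is the strongest guarantee of [1], and it is the theorem that we reprove.

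The difficulty lies at the end of a run. While a full bundle still fits in the budget, each iteration closes a $1/k$ fraction of the gap to the optimum. However, only $\lfloor k/(\Delta+1)\rfloor$ such iterations are guaranteed, and the ratio calls for $k/(\Delta+1)$. The proof in [1] removes the rounding loss by guessing a node, a cap, and enough optimal seeds to make the remaining budget divisible by the bundle size.

We observe that the loss cancels by itself. Suppose that the largest bundle inside an optimal solution has $b$ nodes. Then the last $b-1$ units of budget may be useless. But this bundle is a single greedy move, so the optimal solution can be assembled in $k-b+1$ steps rather than $k$. The usable budget and the number of steps both equal $k-b+1$, and only their ratio matters.

The contributions are the following.

- We prove the ratio $1-e^{-1/(\Delta+1)}$ with one telescoping sum (Theorem 3). The proof uses no guessed seeds, divisibility argument, or hybrid solutions.
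- The proof applies to IG as well as CG, so it replaces both proofs in [1]. As there, the algorithms are given exact values of the spread and the modularity sets.
- The other headline claim of [1] is that $\Delta\in o(|V|)$ in scale-free OSNs. We give a counterexample to it as stated (Theorem 2). The approximation proof does not depend on this part.

## II. Related Works

Nemhauser, Wolsey, and Fisher [2] proved the ratio $1-1/e$ for monotone submodular functions by showing that the gap to the optimum shrinks geometrically. Kempe, Kleinberg, and Tardos [3] applied this result to the SIMP by tossing all coins of a cascade in advance. We use both techniques.

Feige and Izsak [4] introduced the supermodular degree. Feldman and Izsak [5] obtained the ratio $1/(\Delta+2)$ under a matroid constraint and, with a further algorithm, $1-e^{-1/(\Delta+1)}$ under a cardinality constraint. IG, CG, and their analyses are adapted from [5], which is the closest work to ours. Our inequality (1) is taken from it. The earlier analysis also singles out the optimal node with the most dependencies inside the optimum, as something for the algorithm to guess. Our addition is to count that node's whole bundle as one term of the telescoping sum. We have not found this step, or the resulting bound for IG, in earlier work.

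The shortest related argument that we know is that of Chen, Teng, and Zhang [6, Theorem 8], for the more general supermodular width $d$. It concerns a different algorithm, which searches all batches of $d+1$ nodes. In its arXiv version, the proof applies the $1/k$ contraction to all $\lceil k/(d+1)\rceil$ iterations, and this step can fail for a short final batch. For example, take four nodes $a,a',x,y$ and $k=3$. Give one point for holding both $a$ and $a'$, and one point for holding $x$, so that $d=1$. Then $\{x,y\}$ is a best first batch, after which the gap is 1 and no single node gains anything. Our proof is the same kind of direct telescoping argument, but it needs no gain from iterations that are short of budget.

## III. Model and Formulation

### A. Model and Notations

Let $G=(V,E)$ be a finite directed hypergraph. A hyperedge $h$ has a nonempty head $H_h\subseteq V$, a tail $T_h\subseteq V$, and a weight $w_h\in[0,1]$. As in [1], influence travels from head to tail. The hyperdegree of a node is the number of hyperedges containing it.

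### B. Independent Cascade in Hypergraphs

At the start, exactly the nodes of a seed set $S$ are active. Once all of $H_h$ is active, $h$ makes one attempt on each inactive node of $T_h$. Each attempt succeeds independently with probability $w_h$, and active nodes stay active. The spread $\sigma(S)$ is the expected final number of active nodes. We write

$$\sigma(A\mid S)=\sigma(S\cup A)-\sigma(S),$$

and abbreviate $\sigma(\{v\}\mid S)$ to $\sigma(v\mid S)$.

### C. Problem Formulation

Given an integer $1\le k\le |V|$, the SIMP asks for a set $S$ with $|S|\le k$ that maximizes $\sigma(S)$.

## IV. Analysis

### A. Monotonicity

The approximation proof needs only the following property of the cascade.

***Theorem 1:*** The spread $\sigma$ is nonnegative and monotone.

*Proof:* For each hyperedge $h$ and each $t\in T_h$, toss in advance a coin with success probability $w_h$. Call a set closed if it contains $t$ whenever it contains $H_h$ and the coin of $(h,t)$ succeeded. The final active set is the smallest closed superset of $S$, and this set can only grow when $S$ grows. Taking expected sizes proves the claim. ■

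### B. Supermodularity

***Definition 1*** ([4]): The modularity set of a node $v$ is

$$M_v=\{u\in V:\ \sigma(v\mid X\cup\{u\})>\sigma(v\mid X)\text{ for some }X\subseteq V\}.$$

The supermodular degree is $\Delta=\max_v|M_v|$.

Thus, deleting a node outside $M_v$ from a set never lowers the marginal gain of $v$. Monotonicity gives $v\notin M_v$.

***Definition 2:*** A bundle with cap $c$ is a set $\{v\}\cup M'$, where $v\in V$, $M'\subseteq M_v$, and $|M'|\le c$.

### C. OSNs as Scale-Free Hypergraphs

Theorem 5 of [1] asserts that $\Delta\in o(|V|)$ is to be expected in a scale-free OSN whose exponent $\gamma$ and mean weight $\overline w$ satisfy

$$4+6\overline w\,\frac{\gamma-1}{\gamma-2}\le 3\Big(\frac{\gamma-1}{\overline w^{\,\gamma+1}}\Big)^2 .$$

For $\gamma=3$ and $\overline w=1/2$, this condition reads $10\le3072$. The power law is written in [1] as a continuous density. For integer hyperdegrees we give it the usual meaning: the limiting fraction $p_d$ of nodes with hyperdegree $d$ satisfies $p_d\sim Cd^{-\gamma}$ for some $C>0$.

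***Theorem 2:*** For every $\gamma>2$ and $w\in(0,1]$, there is a sequence of random hypergraphs, almost surely scale-free with exponent $\gamma$, in which all weights equal $w$ and $\Delta\ge|V|-2$.

*Proof:* Grow a tree from a single edge by attaching each new node to an old node, chosen with probability proportional to its degree plus $\gamma-3$. For each $d$, the fraction of nodes of degree $d$ converges almost surely to a limit $p_d$, and $p_d\sim Cd^{-\gamma}$ ([7]; see also [8, Section 3]).

Direct every edge from its newer end to its older end, so that every node has a path to the first node $x$. Add two nodes $v,z$ and one hyperedge with head $\{x,v\}$ and tail $\{z\}$. This leaves the limits $p_d$ unchanged. Set all weights to $w$.

Seeding a tree node $u$ activates $x$ with some probability $q_u>0$. The node $v$ is active only if it is a seed, and $z$ requires both $x$ and $v$. Therefore

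$$\sigma(v\mid\{u\})=1+wq_u>1=\sigma(v\mid\emptyset).$$

Every tree node thus belongs to $M_v$. ■

The argument in [1] places $M_v$ inside the component of $v$ for one outcome of the coins. However, $M_v$ is defined through the expectation $\sigma$, so paths of arbitrarily small positive probability count. A sublinear bound on $\Delta$ needs hypotheses beyond $\gamma$ and $\overline w$.

## V. Algorithms

As in [1], the algorithms know the sets $M_v$ and can evaluate $\sigma$ exactly. Both are built from the following procedure.

> **Algorithm 1** Greedy$(S,c)$
>
> **Input:** a starting set $S$ with $|S|\le k$, and an integer cap $c\ge0$.
> **Output:** a set of $k$ seeds.
>
> 1: **while** $|S|<k$ **do**
> 2: &emsp;Among the bundles $A$ with cap $c$ and $|S|<|S\cup A|\le k$, choose one maximizing $\sigma(A\mid S)$.
> 3: &emsp;Replace $S$ by $S\cup A$.

Any node of a bundle may already lie in $S$, as in [1]. Ties are broken arbitrarily. The condition $|S|<|S\cup A|$ only discards moves that change nothing. A single unselected node is always a candidate, so the procedure terminates.

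### A. Improved Greedy

IG is Greedy$(\emptyset,\Delta)$. We allow a general cap so that the same statement covers CG. By monotonicity, there is an optimal set $S^*$ with exactly $k$ nodes. Fix one, and let

$$\Delta^*=\max_{v\in S^*}|M_v\cap S^*|\le\Delta .$$

***Theorem 3:*** Let $\sigma$ be any nonnegative monotone set function, and let $c\ge\Delta^*$. Then Greedy$(\emptyset,c)$ returns a set of value at least $(1-e^{-1/(c+1)})\,\sigma(S^*)$. In particular, IG has the approximation ratio $1-e^{-1/(\Delta+1)}$.

*Proof:* For $v\in S^*$, the set $B_v=\{v\}\cup(M_v\cap S^*)$ is a bundle with cap $c$. Let $B$ be a largest of these bundles, and put $m=k-|B|+1$.

Consider an iteration that starts from a set $S$ with $|S|<m$, and let $g\ge0$ be its gain. Since $|S|+|B|\le k$, each $B_v$ is either a candidate or a subset of $S$. Hence $\sigma(B_v\mid S)\le g$ for all $v\in S^*$.

Now add $S^*$ to $S$ in $m$ steps: first all of $B$, and then the other $m-1$ nodes one at a time. The first step gains at most $g$. Suppose that a later step adds $v$ to the current set $X$, where $S\subseteq X\subseteq S\cup S^*$, and let $Y=X\cap(S\cup B_v)$. Then

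$$\sigma(v\mid X)\le\sigma(v\mid Y)\le\sigma(B_v\mid S)\le g. \tag{1}$$

The first inequality holds because $X\setminus Y\subseteq S^*\setminus B_v$ contains no node of $M_v$. The second is monotonicity, since $S\subseteq Y$ and $Y\cup\{v\}\subseteq S\cup B_v$. Summing the $m$ steps gives

$$\sigma(S^*)-\sigma(S)\le\sigma(S^*\mid S)\le mg. \tag{2}$$

So every iteration that starts with $|S|<m$ multiplies the gap $\sigma(S^*)-\sigma(S)$ by at most $1-1/m$. There are at least $m/(c+1)$ such iterations, because each adds at most $c+1$ nodes and the run ends with $k\ge m$ nodes. The gap starts at no more than $\sigma(S^*)$ and never grows. Its final value is therefore at most

$$(1-1/m)^{m/(c+1)}\,\sigma(S^*)\le e^{-1/(c+1)}\,\sigma(S^*).\qquad\blacksquare$$

The proof uses $m$ twice, as the number of terms in (2) and as the budget over which (2) holds. It cancels in the exponent, so the algorithm never needs to know $m$ or $B$.

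Theorem 6 of [1] follows at once. The inequality $e^x\ge1+x$ at $x=1/(\Delta+1)$ gives $1-e^{-1/(\Delta+1)}\ge1/(\Delta+2)$.

### B. Capped Greedy

CG [1, Algorithm 3] returns the best output of Greedy$(S',c)$ over all $v'\in V$, all caps $0\le c\le\Delta$, and all $S'\subseteq\{v'\}\cup M_{v'}$ with $|S'|\le\min\{k,c\}$.

***Theorem 4*** ([1, Theorem 7]): CG returns a set of spread at least

$$(1-e^{-1/(\Delta^*+1)})\,\sigma(S^*)\ge(1-e^{-1/(\Delta+1)})\,\sigma(S^*).$$

*Proof:* One of its runs is Greedy$(\emptyset,\Delta^*)$. Apply Theorems 1 and 3. ■

This includes the sharper bound in terms of $\Delta^*$ that appears at the end of the proof in [1]. Two details in the description of CG in [1] do not affect the stated ratio.

First, the listing in [1] starts the cap at 1. We include 0, which is needed when $\Delta=0$ and which the proof in [1] also uses when $\Delta^*=0$. For $\Delta\ge1$, the listing as printed contains the run Greedy$(\emptyset,\Delta)$, so it too has the ratio $1-e^{-1/(\Delta+1)}$.

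Second, the prose of [1], unlike its listing, uses only starting sets of $k\bmod(c+1)$ nodes from some $M_{v'}$. For $c=\Delta^*$ we have $|B|=c+1$ and $m=k-c$, and such a starting set exists inside $B$. From any start of this size, the first $\lfloor k/(c+1)\rfloor\ge m/(c+1)$ iterations begin with $|S|<m$. Inequality (2) applies to each of them and gives the same bound.

### C. Time Complexity Reduction

IG has at most $k$ iterations, and each examines at most $2^\Delta|V|$ bundles. It therefore reaches the ratio $1-e^{-1/(\Delta+1)}$ with $O(2^\Delta k|V|)$ evaluations of $\sigma$. The bound given in [1] for CG corresponds to $O(4^\Delta\Delta k|V|^2)$ evaluations.

## VI. Conclusion

Counting the largest bundle of an optimal solution as one step offsets exactly the budget that greedy selection may fail to use. This proves the ratio $1-e^{-1/(\Delta+1)}$ for a single greedy run, for every budget and every nonnegative monotone objective with known values and modularity sets. Both approximation theorems of [1] follow. The guarantee is useful when $\Delta$ is small, which scale-free degrees and small weights alone do not ensure.
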